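# Sound Bets from Finite Data: The Star Number Sets the Price of Insuring Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster can insure decision makers by accepting bets on its predictions for a small fee. It is *sound* if no permitted betting strategy makes an expected profit. We ask when a sound forecaster with a small average fee can be learned from finite data, if bettors may target any group in a given family, however rare. This is possible exactly when the family has finite star number $s$. For every such family, average fee $\epsilon$ with failure probability $\delta$ takes $\Theta(s\log(s/\delta)/\epsilon^2)$ labels, with universal constants. The learner also uses $\tilde O(s^2/\epsilon)$ unlabeled inputs, so for small $\epsilon$ the same formula gives the total sample complexity. If bettors can adjust their stakes to the fee, learning is possible exactly when the family has finite chain length.

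## 1 Introduction

A prediction is easier to trust when its author will put money behind it. Zhao and Ermon (2021) turn this into an insurance mechanism. The forecaster announces a probability $\mu$ and a fee $c$, and each decision maker hedges with a bet at those odds. They also define an offline version, in which the forecaster is trained once and never updated. It is *sound* if no strategy in a given class profits from it in expectation.

They show that soundness captures calibration and implies multicalibration, but do not ask whether it can be learned. The question is delicate because the definition has no slack.

Suppose an airline sells delay insurance, and Carol buys it only on flights that leave after a time of her choosing. She may choose a time so late that the training set contains no such flight. The airline can protect itself by charging a high fee on the latest flights, which affects few passengers. Now suppose Carol may choose a *window* of departure times. Almost every flight lies in a window with no data, so the airline must charge a high fee everywhere. Both families have VC dimension at most two, yet only one can be insured cheaply.

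We show that the distinction is captured by the *star number*, the largest number of groups that each have a member belonging to none of the others. It determines the number of labels up to a universal constant. Neither the number of groups nor their overlap adds anything to this cost.

We also study bettors who react to the forecast. Reacting to $\mu$ does not change which families can be insured. Reacting to $c$ does: it makes even Carol's first family impossible to insure cheaply.

## 2 Background

### 2.1 Forecasts as Offers to Bet

Let $(X,Y)\sim P$ with $X\in\mathcal X$ and $Y\in\{0,1\}$. We write $P[f]$ for the expectation of $f$ and $P(S)$ for $\Pr[X\in S]$. Logarithms are natural.

A forecast is a pair of functions $\mu,c:\mathcal X\to[0,1]$. An agent with stake function $b$ receives $b(X)(Y-\mu(X))-|b(X)|c(X)$ from the forecaster.

**Definition 1** (Zhao and Ermon, 2021). A forecast is *sound* for a class $\mathcal B$ of stake functions if
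$$P\big[b\,(Y-\mu)-|b|\,c\big]\le 0\qquad\text{for all } b\in\mathcal B .$$

As in their offline definition, the interval $\mu\pm c$ need not lie inside $[0,1]$. Appendix B.3 discusses that restriction.

Fix a family $\mathcal S$ of subsets of $\mathcal X$, called *groups*, at least one of them nonempty. To avoid measurability questions we take $\mathcal S$ countable. We consider three classes of stakes, in which $S$ ranges over $\mathcal S$ and $\beta$ over constants or bounded measurable functions:
$$\mathcal B_0=\{\beta\,1_S\},\qquad \mathcal B_1=\{\beta(\mu)\,1_S\},\qquad \mathcal B_2=\{\beta(\mu,c)\,1_S\}.$$
Zhao and Ermon use $\mathcal B_1$ to recover multicalibration. Soundness for $\mathcal B_0$ means
$$\big|P[1_S(Y-\mu)]\big|\le P[1_S\,c]\qquad\text{for all }S\in\mathcal S. \tag{1}$$
In words, $c$ is an error bar whose average over any group bounds the bias on that group.

### 2.2 Two Dimensions of a Group Family

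**Definition 2.** A *star* of size $k$ consists of points $x_1,\dots,x_k$ and groups $S_1,\dots,S_k$ with $x_i\in S_j$ if and only if $i=j$. The *star number* $s$ is the supremum of the sizes of stars. The *chain length* $\ell$ is defined in the same way, with the weaker requirement $x_i\in S_i\setminus\bigcup_{j<i}S_j$.

These are the star number and the eluder dimension centered at the empty set (Hanneke and Yang, 2015; Hanneke, 2024). They satisfy $\mathrm{VC}(\mathcal S)\le s\le\ell$.

## 3 Sound Forecasts from Finite Data

**Protocol 1: Learning to Offer Bets**

1. Nature chooses $P$ without revealing it.
2. The learner receives $n$ labeled examples and $N$ unlabeled inputs, drawn independently from $P$.
3. The learner publishes $(\mu,c)$.
4. An agent who knows $P$, $\mu$ and $c$ chooses $b\in\mathcal B$.

The learner has two goals.

**Desideratum 1.** The forecast is sound for $\mathcal B$.

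**Desideratum 2.** The average fee satisfies $P[c]\le\epsilon$.

A learner is *$(\epsilon,\delta)$-successful* if, for every $P$, it meets both with probability at least $1-\delta$. A class is *learnable* if a successful learner with finite sample sizes exists for all $\epsilon,\delta>0$.

### 3.1 Insuring Fixed Stakes

Our main result is proved in Appendix A.

**Theorem 1.** *Let $\mathcal S$ be any family with star number $s<\infty$. Let $\epsilon\le 1/12$ and $\delta\le 1/100$.*

1. *Algorithm 1 is $(\epsilon,\delta)$-successful for $\mathcal B_0$ with*
$$n=O\!\left(\frac{s\log(s/\delta)}{\epsilon^2}\right),\qquad N=O\!\left(\frac{s^2\log^2(s/\epsilon)}{\epsilon}\right).$$
2. *Every $(\epsilon,\delta)$-successful learner for $\mathcal B_0$ needs $n=\Omega(s\log(s/\delta)/\epsilon^2)$, even if it knows the distribution of $X$.*

*All implied constants are universal.*

In words, an infinite family of overlapping groups needs the same order of labels as $s$ disjoint groups with a Bonferroni correction.

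For small $\epsilon$ we have $N=O(n)$, so the unlabeled inputs can be obtained by discarding labels.

**Corollary 1.** *If in addition $\epsilon\le 1/(12s\log(es))$, the sample complexity without unlabeled data is $\Theta(s\log(s/\delta)/\epsilon^2)$.*

### 3.2 Insuring Stakes That React to the Forecast

Condition (1) lets the fees paid by some members of a group cover the errors made on others. An agent who reacts to $c$ can decline the expensive bets and keep the rest. This changes the answer (proof in Appendix B).

**Theorem 2.**

1. *Each of $\mathcal B_0$ and $\mathcal B_1$ is learnable if and only if $s<\infty$. In that case $\mathrm{poly}(s,1/\epsilon,\log(1/\delta))$ examples suffice.*
2. *$\mathcal B_2$ is learnable if and only if $\ell<\infty$. In that case $\mathrm{poly}(\ell,1/\epsilon,\log(1/\delta))$ examples suffice, and every $(1/8,1/4)$-successful learner needs $n>\sqrt\ell/2$ labels.*

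## 4 Forecaster Strategy

The groups of mass below $\epsilon/s$ together cover mass at most $\epsilon$, so the forecaster can charge the maximal fee on them. The difficulty lies with the other groups. If $\mathcal S$ has VC dimension $d$, the usual uniform bound for estimating their means to accuracy $\epsilon$ asks for about $ds/\epsilon^3$ labels. To do better, we must choose where the fees are charged.

### 4.1 Bets That Are Spread Out Are Easy to Describe

Consider an agent who picks a random group. If some inputs are likely to belong to it, the forecaster can collect fees there. If no input is, the next lemma shows that the group has low complexity.

**Lemma 1.** *Let $A$ be a random member of a family with star number at most $s$. Let $z_1,\dots,z_t$ be points, not necessarily distinct, with $\Pr[z_i\in A]\le p$ for all $i$. Let $\mathrm{err}_i$ be the least probability of error in predicting $1_A(z_i)$ from $(1_A(z_j))_{j\ne i}$. Then*
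$$\sum_{i=1}^t\mathrm{err}_i\le 8ps .$$

The classical bound on this sum is the VC dimension (Haussler et al., 1994). So the random group behaves as if it came from a family of dimension $O(ps)$. Its mass is also at most $p$. Up to a logarithm, its estimation error should therefore be $\sqrt{p\cdot ps/n}=p\sqrt{s/n}$. Meanwhile, a total fee of $\epsilon$, placed on inputs that belong to it with probability about $p$, earns about $p\epsilon$. The factor $p$ cancels.

### 4.2 Learning Algorithm

We now make this precise. Set
$$L=\log\frac{es}{\delta},\quad \gamma=\frac\epsilon7,\quad \eta=\frac{\gamma}{4\cdot10^6},\quad \tau=\frac\eta s,\quad n=\Big\lceil \frac{sL}{\eta^2}\Big\rceil .$$
Let $\eta_j=2^j\eta$, and let $J$ be the integer with $1/4<\eta_J\le1/2$.

Let $V$ be the set of unlabeled inputs and $\hat P$ their empirical distribution. Let $\mathcal C\subseteq\mathcal S$ contain one representative of each trace $S\cap V$. A group is *heavy* if $\hat P(S)>\gamma/s$ and *light* otherwise.

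Put $T=\lceil50\log(2N)\rceil$. Let $\mathcal W$ consist of the sets
$$\{x: x\text{ lies in more than half of }U_1,\dots,U_T\},$$
where each $U_i$ is a finite, possibly empty, union of groups.

A *plan* $\omega=(W,W',a,\pi)$ consists of sets $W,W'\in\mathcal W$, a number $a\in[0,1]$ and a distribution $\pi$ on $\mathcal C$. Its fee
$$c_\omega=\max(1_W,\;a1_{W'})$$
must satisfy $\hat P[c_\omega]\le2\gamma$. The plan gives up on predicting inside $W$, and uses $\pi$ to describe groups outside $W$. The *cost* of a group is
$$\Gamma_\omega(S)=\eta\hat P(S\setminus W)+\sum_{j=0}^J\min_Q\left\{\eta_j\,\mathbb E_{G\sim Q}\hat P\big((S\triangle G)\setminus W\big)+\frac{\mathrm{KL}(Q\|\pi)}{n\eta_j}\right\},\tag{2}$$
where $Q$ ranges over distributions on $\mathcal C$.

**Proposition 1.** *There is a finitely supported distribution $\alpha$ on plans such that every heavy group $S$ satisfies*
$$\mathbb E_{\omega\sim\alpha}\hat P[1_S\,c_\omega]\ \ge\ 100\big(\mathbb E_{\omega\sim\alpha}\Gamma_\omega(S)+\tau\big).$$

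In words, a single fee schedule, computed without labels, pays for every heavy group. It remains to fit a predictor whose bias on each group is controlled by that group's cost.

**Algorithm 1: Sound Forecasting**

1. From the unlabeled inputs, find $\alpha$ as in Proposition 1. Put $w=\mathbb E_\alpha1_W$ and $\bar c=\mathbb E_\alpha c_\omega$.
2. Define a prior $\Pi$ on indices $i=(j,\sigma,\omega,G,G')$. Independently draw $j\in\{0,\dots,J\}$ with probability proportional to $2^{-j}$, a uniform sign $\sigma$, and $\omega\sim\alpha$. Then draw $G,G'$ independently from the plan's $\pi$. Attach to $i$ the test
$$g_i=\sigma\eta_j\big(1_{G\setminus W}-1_{\{j\ge1\}}1_{G'\setminus W}\big).$$
3. Run Algorithm 2 on the labeled examples to obtain $\bar\mu$.
4. Let $U$ be the union of the light groups. Output $\mu=(1-w)\bar\mu+w/2$ and $c=\max(\bar c,1_U)$.

**Algorithm 2: Averaged Defensive Forecasting**

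1. Input a finitely supported prior $\Pi$ on tests $g_i:\mathcal X\to[-\frac12,\frac12]$. Set $K_0(i)=1$.
2. For $t=1,\dots,n$:
   - Let $\mu_t(x)=1$ if $\mathbb E_{i\sim\Pi}[K_{t-1}(i)g_i(x)]>0$, and $\mu_t(x)=0$ otherwise.
   - Set $K_t(i)=K_{t-1}(i)\big(1+g_i(X_t)(Y_t-\mu_t(X_t))\big)$.
3. Output $\bar\mu=\frac1n\sum_t\mu_t$.

## 5 Related Work

**Limits of conditional inference.** Nontrivial distribution-free guarantees for individual inputs are generally impossible (Vovk, 2012; Barber, 2020). Barber et al. (2021) obtain coverage on the groups of a VC family that exceed a minimum mass. Lee and Barber (2021) obtain short confidence intervals for conditional means when inputs repeat often enough. We assume neither a minimum mass nor repeated inputs.

**Multi-group guarantees.** Multicalibration is due to Hébert-Johnson et al. (2018). Its sample complexity with additive error is now known up to logarithms (Collina et al., 2026; Noarov and Roth, 2026). Additive bounds do not give (1) on rare groups. Nor do the bounds of multi-group learning (Tosh and Hsu, 2022), which become vacuous as a group shrinks.

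**Star number.** This parameter comes from active learning (Hanneke and Yang, 2015). Hanneke (2024) identifies it with the VC dimension of disagreement regions. The elementary facts in our Lemma 2 are standard in this literature and the next.

**Sparsification.** The closest technical work is by Brakensiek and Guruswami (2025). They show that $s$, which they call non-redundancy, and $\ell$ govern unweighted and weighted sparsification of set families. We owe two ideas to them: a random set with small marginals has small entropy, and minimax turns this into weights on points. Their entropy bound uses Gilmer's method for union-closed families and loses logarithmic factors, which Lovett et al. (2026) reduce. We use Lemma 1 instead, which gives bounds that can be summed over scales without loss.

**Other tools.** The passage from prediction error to approximation follows Haussler (1995). Algorithm 2 is defensive forecasting (Vovk et al., 2005) followed by averaging. PAC-Bayesian chaining is due to Audibert and Bousquet (2007).

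**Our contribution.** To our knowledge, earlier work does not determine which families admit exactly sound forecasts with vanishing fees. We characterize them for three classes of agents. For fixed stakes we also determine the label complexity of every family.

## 6 Case Study on Passenger Groups

The table applies our results to the airline example, with rational thresholds.

| Groups an agent may target | $s$ | $\ell$ | $\mathcal B_0,\mathcal B_1$ learnable | $\mathcal B_2$ learnable |
|---|---|---|---|---|
| A list of $k$ groups | $\le k$ | $\le k$ | yes | yes |
| Odd parity on a chosen subset of $d$ binary features | $d$ | $d$ | yes | yes |
| At least one of $d$ real features exceeds its threshold | $d$ | $\infty$ | yes | no |
| Both of two real features exceed their thresholds | $\infty$ | $\infty$ | no | no |
| A window of departure times | $\infty$ | $\infty$ | no | no |

In the second row, each group in a chain lowers the dimension of the subspace left uncovered. In the third, thresholds on one feature are nested, so each feature accounts for at most one point of a star. Unit vectors give stars of size $d$ in both rows. In the fourth row, points on a decreasing line give stars of any size.

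Thus the airline can insure every group of the form "late *or* long-haul" with $O(\log(1/\delta)/\epsilon^2)$ examples. No sample size suffices for every group of the form "late *and* long-haul".

## 7 Conclusion

Exact soundness can be learned without distributional assumptions, and the star number measures its cost. Our learner is not computationally efficient, and its constants are not optimized. We do not know whether the extra unlabeled inputs are needed outside the range of Corollary 1. The optimal rates for $\mathcal B_1$ and $\mathcal B_2$ also remain open.

## A Proof of Theorem 1

We first derive the upper bound from Proposition 1 and two lemmas. We then prove the proposition, the lemmas and the lower bound.

**Lemma 2.** *Suppose $\mathcal S$ has star number $s$.*

*(a) For any measure, a union of groups of measure at most $r$ each has measure at most $sr$.*

*(b) The finite unions of groups have VC dimension at most $s$.*

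*(c) If a random group $A$ contains each point of a finite set $Z$ with probability at most $h$, then $\Pr[A\cap Z\ne\emptyset]\le sh$.*

**Lemma 3.** *With probability at least $1-\delta/2$, the output of Algorithm 2 satisfies, for all distributions $Q$ on indices,*
$$\mathbb E_{i\sim Q}P[g_i(Y-\bar\mu)]\le2\,\mathbb E_{i\sim Q}P[g_i^2]+\frac{2\,\mathrm{KL}(Q\|\Pi)+\log(2/\delta)}{n}.$$

### A.1 The Upper Bound

**From the unlabeled sample to the population.** We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. If a class of sets has at most $M$ traces on any $2N$ points, and $4\log(16M/\delta)/N\le\tau$, then with probability at least $1-\delta/2$ every member $B$ satisfies
$$P(B)\le2\hat P(B)+\tau,\qquad \hat P(B)\le2P(B)+\tau.\tag{3}$$

Apply this to the sets of the forms
$$(S\triangle G)\setminus W,\qquad S\setminus W,\qquad S\cap(W\cup W'),\qquad W\cup W',$$
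with $S,G\in\mathcal S$ and $W,W'\in\mathcal W$. Note that $\emptyset\in\mathcal W$. Each form is a fixed Boolean function of at most $2T+2$ finite unions of groups. By Lemma 2(b) and Sauer's lemma, $M\le4(2N+1)^{s(2T+2)}$. It therefore suffices to take
$$N=O\Big(\frac{s^2}{\epsilon}\log^2\frac s\epsilon+\frac s\epsilon\log\frac1\delta\Big).$$
The second term is $O(n)$, so we supply those inputs from additional labeled examples.

The prior $\Pi$ is independent of the examples given to Algorithm 2. Hence (3) and the conclusion of Lemma 3 hold together with probability at least $1-\delta$. Assume that they do.

Since $c_\omega=(1-a)1_W+a1_{W\cup W'}$, averaging (3) gives
$$P[\bar c]\le4\gamma+\tau,\qquad P[1_S\bar c]\ge\tfrac12\big(\hat P[1_S\bar c]-\tau\big).\tag{4}$$

**The average fee.** Each light group has mass at most $2\gamma/s+\tau$. Lemma 2(a) gives $P(U)\le2\gamma+\eta$. Therefore $P[c]\le6\gamma+2\eta\le\epsilon$.

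**Soundness.** On a light group $c=1$, so (1) holds. Fix a heavy group $S$. Let $Q_{j,\omega}$ attain the $j$th minimum in (2). With $\omega\sim\alpha$ and $G\sim Q_{j,\omega}$, define
$$f_j=\mathbb E\,1_{G\setminus W},\qquad d_j=\mathbb E\,P\big((S\triangle G)\setminus W\big),\qquad \kappa_j=\mathbb E\,\mathrm{KL}(Q_{j,\omega}\|\pi).$$
Also put $f_{-1}=0$, $d_{-1}=\mathbb E\,P(S\setminus W)$ and $\kappa_{-1}=0$.

Fix $j$ and $\sigma$. Let $Q$ draw $\omega\sim\alpha$, then independently $G\sim Q_{j,\omega}$ and $G'\sim Q_{j-1,\omega}$, where $Q_{-1,\omega}=\pi$. Then
$$\mathbb E_Qg_i=\sigma\eta_j(f_j-f_{j-1}),\qquad \mathbb E_QP[g_i^2]\le\eta_j^2(d_j+d_{j-1}),$$
$$\mathrm{KL}(Q\|\Pi)\le(j+2)\log2+\kappa_j+\kappa_{j-1}.$$
Lemma 3, applied with both signs, gives
$$\big|P[(f_j-f_{j-1})(Y-\bar\mu)]\big|\le2\eta_j(d_j+d_{j-1})+\frac{2(\kappa_j+\kappa_{j-1})+2(j+2)\log2+L}{n\eta_j}.$$

After the last scale, the remainder satisfies $P\big[|1_S(1-w)-f_J|\big]\le d_J\le4\eta_Jd_J$. Also
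$$\sum_{j\ge0}\frac{2(j+2)\log2+L}{n\eta_j}=\frac{12\log2+2L}{n\eta}\le11\tau .$$
Summing over scales, we obtain
$$\begin{aligned}\big|P[1_S(1-w)(Y-\bar\mu)]\big|&\le2\eta d_{-1}+\sum_{j=0}^J\Big(6\eta_jd_j+\frac{3\kappa_j}{n\eta_j}\Big)+11\tau\\&\le12\,\mathbb E_\alpha\Gamma_\omega(S)+18\tau .\end{aligned}\tag{5}$$
The second line uses (3) and $2\eta+6\sum_j\eta_j\le7$.

By Proposition 1 and (4), $P[1_S\bar c]\ge50\,\mathbb E_\alpha\Gamma_\omega(S)+49\tau$. So the right side of (5) is at most $\frac12P[1_S\bar c]$.

Finally, $Y-\mu=(1-w)(Y-\bar\mu)+w(Y-\frac12)$ and $w\le\bar c\le c$. Therefore
$$\big|P[1_S(Y-\mu)]\big|\le\tfrac12P[1_S\bar c]+\tfrac12P[1_Sw]\le P[1_Sc].\qquad\square$$

### A.2 Proof of Proposition 1

For a distribution $q$ on $\mathcal C$, write $q(x)=\Pr_{A\sim q}[x\in A]$. We need the following consequence of Lemma 1.

**Lemma 4.** *Let $W\subseteq\mathcal X$ and $p\in[1/s,1]$. Suppose $q(x)\le p$ on $V\setminus W$. For every integer $j\ge0$ there are distributions $Q_A$ on $\mathcal C$ with*
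$$\mathbb E_{A\sim q}\mathbb E_{G\sim Q_A}\hat P\big((A\triangle G)\setminus W\big)\le16p\,4^{-j},$$
$$\mathbb E_{A\sim q}\mathrm{KL}(Q_A\|q)\le8ps(1+2j)^2\log(es).$$

**Reduction to one random group.** Both sides of the inequality in Proposition 1 depend only on $S\cap V$. It therefore suffices to treat the heavy members of $\mathcal C$. If there are none, any plan with zero fee works.

Associate with each plan the finite vector
$$v_\omega(S)=\hat P[1_Sc_\omega]-100\big(\Gamma_\omega(S)+\tau\big).$$
Suppose the convex hull of these vectors misses the nonnegative orthant. A separating hyperplane then gives a distribution $q$ on heavy members with $\mathbb E_{A\sim q}v_\omega(A)\le0$ for all plans. We construct a plan that contradicts this.

**Approximating level sets.** For each $h>0$ there is $W_h\in\mathcal W$ such that, on $V$,
$$\{q\ge h\}\subseteq W_h\subseteq\{q>h/8\}.\tag{6}$$
For $h>1$ take the empty set. Otherwise let each $U_i$ be a union of $\lceil1/h\rceil\le2/h$ independent draws from $q$. A point with $q(x)\ge h$ lies in $U_i$ with probability at least $1-1/e>0.6$. A point with $q(x)\le h/8$ does so with probability at most $1/4$. By Hoeffding's inequality, the majority vote misplaces any given such point with probability at most $e^{-T/50}\le1/(2N)$. A union bound shows that some outcome satisfies (6).

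**The plan.** Let $\theta$ be the largest value of $q(x)$ on $V$ for which $\hat P(q\ge\theta)\ge\gamma$. Then $\hat P(q>\theta)<\gamma$. Set
$$h=\max\Big(8\theta,\frac1{2s}\Big),\qquad W=W_h,\qquad\pi=q.$$
By (6), $\hat P(W)<\gamma$, and $q(x)<h$ on $V\setminus W$. There are two cases.

- If $h=8\theta$, take $W'=W_\theta$ and $a=\gamma/\hat P(W')\le1$. Then
$$\mathbb E_A\hat P[1_Ac_\omega]=\hat P[q\,c_\omega]\ge\gamma\theta/8=\gamma h/64 .$$
- Otherwise $h=1/(2s)$. Take $W'=\emptyset$ and $a=0$. By Lemma 2(c), $A\cap V\subseteq W$ with probability at least $1/2$. Since $A$ is heavy,
$$\mathbb E_A\hat P[1_Ac_\omega]\ge\gamma/(2s)=\gamma h .$$

In both cases $\hat P[c_\omega]\le2\gamma$, and the expected fee is at least $\gamma h/64=62500\,\eta h$.

**Its cost.** Apply Lemma 4 with $p=\min(1,2h)$. Using $n\eta^2\ge sL$ and $\sum_{j\ge0}(1+2j)^22^{-j}=34$, we get
$$\mathbb E_A\Gamma_\omega(A)\le\eta p+\eta p\sum_{j\ge0}\big(16+8(1+2j)^2\big)2^{-j}=305\,\eta p\le610\,\eta h .$$
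Also $\tau\le2\eta h$. Hence $\mathbb E_Av_\omega(A)\ge(62500-61200)\,\eta h>0$, a contradiction. $\square$

### A.3 Proofs of the Lemmas

**Proof of Lemma 1.** The case $p=0$ is trivial, so assume $p>0$. Identify each set in the family with its trace, the set of indices $i$ for which it contains $z_i$. Call $i$ *open* for $A$ if $i\notin A$ and $A\cup\{i\}$ is also a trace. Put $p_i=\Pr[i\in A]$ and $o_i=\Pr[i\text{ is open for }A]$.

Always predicting $0$ errs with probability $p_i$. Predicting $1$ exactly when $A\cup\{i\}$ is a trace uses only the other coordinates, and errs with probability $o_i$. Thus $\mathrm{err}_i\le\min(p_i,o_i)$.

Draw $k=\lceil1/(4p)\rceil$ independent copies of $A$. Let $I$ be the set of indices that lie in no copy and are open for at least one. If $i\in I$ is open for the copy $A'$, then the trace $A'\cup\{i\}$ meets $I$ only in $i$. So $I$ gives a star, and $|I|\le s$.

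On the other hand,
$$\begin{aligned}\Pr[i\in I]&=(1-p_i)^k-(1-p_i-o_i)^k\\&\ge(1-p_i)^k-(1-p_i-\mathrm{err}_i)^k\\&\ge k\,\mathrm{err}_i\,(1-p_i-\mathrm{err}_i)^{k-1}\\&\ge k\,\mathrm{err}_i\,\big(1-2p(k-1)\big)\ \ge\ \frac{\mathrm{err}_i}{8p}.\end{aligned}$$
Summing over $i$ proves the lemma. $\square$

**Proof of Lemma 4.** Draw $Z_1,Z_2,\dots$ independently from $\hat P$, and independently of $A\sim q$. Put $\chi_t=1_{A\setminus W}(Z_t)$. Let $r_t$ be the least probability of error in predicting $\chi_t$ from $Z_{1:t}$ and $\chi_{1:t-1}$.

The family $\{S\setminus W:S\in\mathcal S\}$ has star number at most $s$. Apply Lemma 1 conditionally on $Z_{1:t}$ and use exchangeability. Together with the trivial bound $r_t\le p$, this gives
$$r_t\le u_t:=p\min(1,8s/t).$$

Let $m=4^js$. Draw $G$ from $q$ conditioned on producing the same bits $\chi_{1:m}$ at $Z_{1:m}$. Let $Q_A$ be the law of $G$ given $A$.

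Given $Z_{1:m+1}$ and $\chi_{1:m}$, the groups $A$ and $G$ are independent and identically distributed. Two independent Bernoulli$(\rho)$ bits differ with probability at most $2\min(\rho,1-\rho)$. So the bits of $A$ and $G$ at $Z_{m+1}$ differ with probability at most $2r_{m+1}\le16p\,4^{-j}$. This is the first claim.

The marginal law of $G$ is $q$. Data processing, the chain rule and Fano's inequality give
$$\mathbb E_A\mathrm{KL}(Q_A\|q)=I(A;G)\le H(\chi_{1:m}\mid Z_{1:m})\le\sum_{t=1}^mu_t\log\frac e{u_t}.$$
Here we used that the binary entropy of $x$ is at most $x\log(e/x)$, which increases on $[0,1]$.

For $t\le m$ we have $u_t\ge4^{-j}/s$, so $\log(e/u_t)\le(1+2j)\log(es)$. Moreover,
$$\sum_{t\le m}u_t\le ps+8ps\log(m/s)\le8ps(1+2j).$$
Multiplying these bounds gives the second claim. $\square$

**Proof of Lemma 2.** (a) In a minimal subfamily with a given finite union, each group has a point outside the others. These points form a star, so the subfamily has at most $s$ groups. Countable unions follow by continuity of measure.

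(b) If unions shatter a set, each of its singletons is cut out by a union, and hence by one group. This gives a star.

(c) Take a minimal $Z'\subseteq Z$ that meets every group meeting $Z$. By minimality, each $z\in Z'$ is the only point of $Z'$ in some group. So $|Z'|\le s$, and a union bound over $Z'$ finishes the proof. $\square$

**Proof of Lemma 3.** Put $\xi_t(i)=g_i(X_t)(Y_t-\mu_t(X_t))\in[-\frac12,\frac12]$. The increment of $\mathbb E_\Pi K_t$ is
$$\mathbb E_\Pi[K_{t-1}(i)g_i(X_t)]\,\big(Y_t-\mu_t(X_t)\big).$$
This is nonpositive by the choice of $\mu_t$, so $\mathbb E_\Pi K_n\le1$.

Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ examples, and define
$$R(i)=\prod_{t=1}^n\frac{(1+\xi_t(i))^{-1}}{\mathbb E_{t-1}[(1+\xi_t(i))^{-1}]}.$$
Each $R(i)$ has mean one. By Markov's inequality, $\mathbb E_\Pi R\le2/\delta$ with probability at least $1-\delta/2$.

Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, and $-\log y\ge1-y$,
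$$\log K_n(i)+\log R(i)=-\sum_t\log\mathbb E_{t-1}[(1+\xi_t(i))^{-1}]\ge n\big(P[g_i(Y-\bar\mu)]-2P[g_i^2]\big).$$
Average over $i\sim Q$. Then apply $\mathbb E_Q\log F\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi F$ with $F=K_n$ and with $F=R$. $\square$

### A.4 The Lower Bound

Let $X$ be uniform on the points $x_1,\dots,x_s$ of a star. Draw independent uniform signs $\sigma_i$, and set
$$\Pr[Y=1\mid X=x_i]=\mu_i^*=\tfrac12+3\epsilon\sigma_i .$$
Soundness forces $|\mu_i^*-\mu(x_i)|\le c(x_i)$ for every $i$.

If $P[c]\le\epsilon$, the set $I=\{i:c(x_i)\le2\epsilon\}$ has at least $s/2$ elements. For $i\in I$, the interval $\mu(x_i)\pm c(x_i)$ contains at most one of the two possible values of $\mu_i^*$. To succeed, the learner must therefore identify every sign in $I$.

Given the data, the signs are independent, with log-odds
$$\Lambda_i=\log\frac{1+6\epsilon}{1-6\epsilon}\ \sum_{t=1}^n1_{\{X_t=x_i\}}(2Y_t-1).$$
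The logarithm is at most $24\epsilon$. Given the signs, the summands are independent, with mean $\pm6\epsilon/s$ and second moment $1/s$. Writing $u=n\epsilon^2/s$, we get
$$\lambda:=\mathbb E|\Lambda_1|\le144u+24\sqrt u .$$

By Markov's inequality, $\sum_i|\Lambda_i|\le2s\lambda$ with probability at least $1/2$. Each value of $\sigma_i$ has posterior probability at most $1-\frac12e^{-|\Lambda_i|}$. On this event, Jensen's inequality and $|I|\ge s/2$ bound the conditional probability of success by
$$\exp\Big(-\frac12\sum_{i\in I}e^{-|\Lambda_i|}\Big)\le\exp\Big(-\frac s4e^{-4\lambda}\Big).$$

The overall failure probability is at most $\delta$, so
$$\frac s4e^{-4\lambda}\le-\log(1-2\delta)\le4\delta .$$
Since $s/\delta\ge100$, it follows that
$$144u+24\sqrt u\ \ge\ \frac14\log\frac s{16\delta}\ \ge\ \frac1{12}\log\frac s\delta\ >\ \frac13 .$$
Thus $u$ is bounded below by a positive constant. Hence $\sqrt u=O(u)$, and $u=\Omega(\log(s/\delta))$. $\square$

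## B Proof of Theorem 2

### B.1 Sufficiency

We use the algorithm of Hébert-Johnson et al. (2018) in the following form. In this appendix, $\hat P$ is the empirical distribution of the labeled sample.

**Lemma 5.** *Let $\mathcal D$ be a countable family of VC dimension $d$. Let $k\ge4$ be an integer and $r\in(0,1)$. From $\mathrm{poly}(d,k,1/r,\log(1/\delta))$ examples one can learn $\mu:\mathcal X\to\{0,1/k,\dots,1\}$ with the following property. With probability at least $1-\delta$, every cell $B=D\cap\{\mu=v\}$ with $D\in\mathcal D$ satisfies:*

- *if $\hat P(B)<r$, then $P(B)\le2r$;*
- *if $\hat P(B)\ge r$, then $|P[1_B(Y-v)]|\le(3/k)P(B)$.*

**Proof.** Start from $\mu=0$. While some cell with $\hat P(B)\ge r$ has empirical label mean more than $1/k$ from $v$, reset $\mu$ on that cell to the grid point nearest this mean. Each step lowers the empirical squared error by at least $3r/(4k^2)$. So there are at most $m=\lceil2k^2/r\rceil$ steps.

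A cell of any possible output is specified by at most $m+1$ members of $\mathcal D$ and $2m+1$ grid values. By Sauer's lemma, these cells form a class of polynomial VC dimension. Polynomially many examples therefore estimate all the quantities $P(B)$ and $P[1_B(Y-v)]$ to within $r/(2k)$.

The first claim follows at once. For the second, $|P[1_B(Y-v)]|\le3\hat P(B)/(2k)$ and $P(B)\ge\hat P(B)/2$. $\square$

**The classes $\mathcal B_0$ and $\mathcal B_1$.** Apply Lemma 5 with $\mathcal D=\mathcal S$. Set $c=1$ on the union of the cells with $\hat P(B)<r$, and $c=3/k$ elsewhere.

Every cell then satisfies $|P[1_B(Y-\mu)]|\le P[1_Bc]$. Summing over $v$ with weights $|\beta(v)|$ proves soundness for $\mathcal B_1$, and hence for $\mathcal B_0$.

Apply Lemma 2(a) to the restriction of $P$ to each level set of $\mu$. This gives $P[c]\le3/k+2(k+1)sr$. Take $k=\lceil6/\epsilon\rceil$ and $r=\epsilon/(4(k+1)s)$.

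**The class $\mathcal B_2$.** Let $\mathcal D$ consist of the sets $S\setminus U$, where $U$ is a finite union of groups. By Lemma 2(b) and Sauer's lemma, its VC dimension is $O(s)=O(\ell)$. Apply Lemma 5.

For each $v$, start with $R_v=\{\mu=v\}$. While some group has $S\cap R_v\ne\emptyset$ and $\hat P(S\cap R_v)<r$, remove that group from $R_v$. Each removed group has a point outside the earlier ones, so there are at most $\ell$ removals. Each removes a cell of mass at most $2r$.

Set $c=3/k$ on the final sets $R_v$, and $c=1$ elsewhere. Bets on inputs with $c=1$ never profit. The remaining level sets of $(\mu,c)$ are the $R_v$. Each $S\cap R_v$ is either empty or a cell of empirical mass at least $r$. The forecast is therefore sound for $\mathcal B_2$.

Its average fee is at most $3/k+2(k+1)\ell r$. Choose $k$ and $r$ as before, with $\ell$ in place of $s$. $\square$

### B.2 Necessity

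The argument of Appendix A.4 applies to a star of any size. If $s=\infty$, it shows that $\mathcal B_0$ is not learnable, and hence neither is $\mathcal B_1$.

For $\mathcal B_2$, take a chain $(x_i,S_i)_{i\le m}$. Thus $S_j$ contains $x_j$ and no later point. Let $X$ be uniform on these points, and draw the conditional means $\mu_i^*$ independently and uniformly from $[0,1]$.

If $P[c]\le1/8$, let $j$ be the first index with $c(x_j)\le1/8$. The stakes $\pm1_{\{c\le1/8\}}1_{S_j}$ belong to $\mathcal B_2$. On the support of $X$, they are nonzero only at $x_j$. Soundness therefore forces $|\mu_j^*-\mu(x_j)|\le1/8$.

Suppose $n\le\sqrt m/2$. With probability at least $7/8$, no input is labeled twice. In that case every $\mu_i^*$ has posterior density at most $2$, so the required inequality has conditional probability at most $1/2$. The learner thus succeeds with probability at most $5/8<3/4$.

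Take $m=\ell$, or $m$ arbitrarily large if $\ell=\infty$. $\square$

### B.3 Remark: Intervals Inside $[0,1]$

Learnability of $\mathcal B_0$ is unchanged if the interval must lie in $[0,1]$, although we do not claim the sharp rate in that case.

Put $r=\epsilon/s$. Lemma 5, with sufficiently fine parameters, gives a predictor $\mu$ with $|P[1_S(Y-\mu)]|\le\epsilon r$ for all groups. Use fresh inputs to estimate every $P[1_S\mu]$ to within $r$.

Let the lower endpoint $l$ be $0$ on all groups whose estimate is at most $2r$, and $(1-\epsilon)\mu$ elsewhere. Those groups trivially satisfy $P[1_Sl]\le P[1_SY]$. Every other group has $P[1_S\mu]\ge r$, so
$$P[1_Sl]\le P[1_S\mu]-\epsilon r\le P[1_SY].$$
Lemma 2(a), applied to the measure $\mu\,dP$, gives $P[\mu-l]\le\epsilon+3sr=4\epsilon$.

Define the upper endpoint symmetrically, using $1-\mu$ and $1-Y$. The midpoint and half-length of the resulting interval form a sound forecast with average fee at most $4\epsilon$.
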